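# A Network Trained by Gradient Descent Converges to the Conditional Risk Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu, Dong and Li showed that a supervised model minimizes the conditional risk if it can represent every measurable function and exactly minimizes the population risk. We prove a version that needs neither hypothesis (Theorem 2.1). A finite network of any depth, built from smooth 2-homogeneous neurons and trained on a finite sample by gradient descent with weight decay, has excess conditional risk tending to zero almost surely.

The main step is an unconditional global convergence theorem for mean-field training on a finite sample (Theorem 2.2). Theorems of this kind, starting with Chizat and Bach, assume that training converges. We prove that it does. We also show that a sufficiently wide, finite two-layer network converges to an exact global minimizer, with no noise and no nondegeneracy assumption. The proof rests on a Łojasiewicz inequality whose constants do not depend on the width.

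## 1 Introduction

When the label is not a function of the input, a network cannot reproduce it, and one wants to know what it learns instead. Theorem 2.1 of Xie et al. (2022) answers that it learns the minimizer of the conditional risk. This explains learning with noisy labels, Noise2Noise, score estimation and variance estimation. However, the "trained model" there is an exact minimizer of the population risk over all measurable functions. An actual model has finitely many neurons, sees finitely many samples, and comes from local search on a nonconvex objective.

The local search is the hard part. For wide networks whose features move during training, Chizat and Bach (2018) proved that *if* the gradient flow converges, its limit is a global minimizer. They left open whether it converges, and convergence is still a hypothesis in the recent work of Petit, Poon and Peyré (2026). We remove this hypothesis for smooth subanalytic 2-homogeneous networks trained with weight decay on any finite training set.

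We make three contributions. (1) We prove that the output of gradient descent converges to the conditional risk minimizer, for every depth and every data distribution satisfying a moment condition. (2) We prove that mean-field training converges, and that sufficiently wide two-layer networks reach the exact global minimum in the limit. (3) We prove a gradient inequality that holds at all widths with the same constants.

Section 2 states the results, and Section 3 gives networks to which they apply. Section 4 discusses earlier work and Section 5 concludes. The proofs are in Appendix A.

**Table 1.** What is assumed about training.

| Result | Assumption on training | Conclusion |
|---|---|---|
| Xie et al. (2022) | exact population minimizer over all measurable functions | conditional risk minimizer |
| Chizat and Bach (2018); Petit et al. (2026) | the infinite-width flow converges | its limit is a global minimizer |
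| Chizat (2022) | unique nondegenerate minimizer, adapted metric | global convergence |
| Theorems 2.1 and 2.2 | gradient descent with weight decay from random weights | conditional risk minimizer in the limit; exact global convergence for two layers |

## 2 Theory

### 2.1 Notation

As in Xie et al., $y$ is the input and $g=g(x,y)$ is the label. The label lies in a closed subset $W$ of a Euclidean space. The input lies in the closed unit ball $Y\subset\mathbb R^d$. Unbounded inputs can first be normalized by $y\mapsto y/(1+|y|)$, which loses no information.

For a loss $L$, the conditional risk of $z\in\mathbb R^k$ is $r_y(z)=\mathbb E_{x\mid y}L(z,g)$. The excess conditional risk of a function $f$ is

$$\mathcal E(f)=\mathbb E_y\Big[r_y(f(y))-\inf_z r_y(z)\Big].\tag{1}$$

The conclusion of Xie et al. is $\mathcal E(f)=0$. We write $R(f)=\mathbb E L(f(y),g)$. For a training set $S=(y_j,g_j)_{j\le n}$ we write $\hat R(f)=\frac1n\sum_jL(f(y_j),g_j)$.

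**Networks.** Fix a depth $D\ge1$, dimensions $d_0=0,d_1,\dots,d_D=k$, and matrices $A_l\in\mathbb R^{d_l\times d_{l-1}}$ with $A_D=0$. A neuron of block $l$ is a map $\phi_l(y,h;\theta^l)\in\mathbb R^{d_l}$, where $h\in\mathbb R^{d_{l-1}}$. Write $\theta=(\theta^1,\dots,\theta^D)\in\mathbb R^p$.

The weights are a square-integrable map $\Theta$ from a probability space $\Omega$ to $\mathbb R^p$, with $\|\Theta\|^2=\mathbb E_\omega|\Theta|^2$. The network is

$$h_l(y)=A_lh_{l-1}(y)+\mathbb E_\omega\,\phi_l\big(y,h_{l-1}(y);\Theta^l\big),\qquad f(y;\Theta)=h_D(y).\tag{2}$$

It has *width $m$* when $\Omega=\{1,\dots,m\}$ with the uniform measure, so that $\mathbb E_\omega$ averages $m$ neurons. A general $\Omega$ allows infinite width. Taking $A_l=I$ gives a residual block, and $D=1$ gives a two-layer network.

**Training.** With weight decay $\lambda>0$ and step size $\eta>0$, all weights are trained by

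$$J(\Theta)=\hat R(f(\cdot;\Theta))+\lambda\|\Theta\|^2,\qquad \Theta_{t+1}=\Theta_t-\eta\nabla J(\Theta_t).\tag{3}$$

The gradient is taken in $L^2(\Omega)$. At width $m$ this is ordinary gradient descent in the mean-field scaling, $\theta_i\leftarrow\theta_i-\eta m\,\partial J/\partial\theta_i$. *Random initialization* means that $\theta_1,\dots,\theta_m$ are drawn independently from a law $\mu_0$. We write $\mathsf W_2$ for the quadratic Wasserstein distance, and set $B_0=1+(\int|\theta|^2d\mu_0)^{1/2}$.

**Assumptions.** Continuous subanalytic maps between Euclidean spaces include all real analytic maps and all continuous semialgebraic maps. They are closed under sums, products and composition (Bierstone and Milman, 1988).

- **(A1)** Each $\phi_l$ is subanalytic, has a locally Lipschitz derivative, and satisfies $\phi_l(y,h;s\theta)=s^2\phi_l(y,h;\theta)$ for $s\ge0$.
- **(A2)** The loss $L:\mathbb R^k\times W\to[0,\infty)$ is continuous. Each $L(\cdot,g)$ is convex and subanalytic, with a $\kappa$-Lipschitz gradient, where $\kappa$ does not depend on $g$.
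- **(A3)** The law $\mu_0$ has a finite second moment and gives positive mass to every nonempty open cone.
- **(A4)** Every continuous map $Y\to\mathbb R^k$ is a uniform limit of finite sums $\sum_i\phi_D(y,h;v_i)$ whose terms do not depend on $h$.

The squared, Huber and softmax cross-entropy losses satisfy (A2). Gaussian initialization at any scale satisfies (A3). Section 3 gives neurons satisfying (A1) and (A4). Note that (A4) requires the last block to receive the input $y$.

### 2.2 Understanding a Model Trained by Gradient Descent

**Theorem 2.1.** *Assume (A1)–(A4). There are sequences $\lambda_n,\eta_n>0$ and $m_n,T_n\in\mathbb N$, which do not depend on the data distribution, with the following property.*

*Let $(y,g)$ have any distribution with $\mathbb E[|g|+L(0,g)]<\infty$. On $n$ independent samples, train a randomly initialized network of any width $m(n)\ge m_n$ by (3), with parameters $\lambda_n,\eta_n$, for any number $T(n)\ge T_n$ of steps. Let $\hat f_n$ be the first iterate with the smallest training loss $\hat R$. Then*

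$$\mathcal E(\hat f_n)\to0\quad\text{almost surely.}$$

*If $r_y$ has a unique minimizer $z^*(y)$ for almost every $y$, then almost surely $\hat f_n\to z^*$ in probability with respect to $y$.*

The proof is in Appendix A.4. Xie et al. allow nonconvex losses, but a theorem about gradient descent must restrict the loss. For example, take $L(z,g)=1-(1-|z-g|^2)_+^3$, and a constant label so large that $|f(y;\Theta)-g|>1$ whenever $\|\Theta\|\le B_0$. On that ball $\nabla J=2\lambda\Theta$. For $\eta\lambda\le1$, a run started there stays there, and $\mathcal E=1$ at every step.

#### 2.2.1 Classification with Noisy Labels

Let $g$ be a noisy one-hot label with conditional mean $q_y$, and let $L(z,g)=\log\sum_ie^{z_i}-g\cdot z$. Then

$$\mathcal E(f)=\mathbb E_y\,\mathrm{KL}\big(q_y\,\|\,\mathrm{softmax}f(y)\big).$$

So the probabilities predicted by the trained network converge to $q_y$, for arbitrary instance-dependent noise. This includes the case where $q_y$ has zero entries and no optimal logits exist.

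#### 2.2.2 Intractable Labels

For the squared loss, $\mathcal E(f)=\mathbb E_y|f(y)-\mathbb E_{x\mid y}g|^2$. This is unchanged if $g$ is replaced by the intractable label $\mathbb E_{x\mid y}g$. Networks trained on the two kinds of label therefore have the same $L^2$ limit.

This gives the equivalence in Theorem 2.2 of Xie et al. for networks trained with the squared loss, and with it their applications to Noise2Noise and score estimation. For uncertainty estimation, take $g=(x,x^2)$ with $\mathbb E|x|^4<\infty$. The second output minus the square of the first then converges in $L^1$ to the pixel-wise conditional variance.

### 2.3 Global Convergence without a Convergence Assumption

Theorem 2.1 rests on the following result about a single training set. Let $J^*$ be the infimum of $J$ over networks of all widths, finite or infinite.

**Theorem 2.2.** *Assume (A1)–(A3). Fix any training set and any $\lambda>0$. There is $\eta_0>0$, independent of the width, such that the following hold for each $\eta\in(0,\eta_0]$.*

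*(i) Every run with $\|\Theta_0\|\le B_0$, of finite or infinite width, satisfies $\sum_t\|\Theta_{t+1}-\Theta_t\|<\infty$. It converges to a critical point $\Theta_\infty$.*

*(ii) Let $\Theta_0$ have law $\mu_0$, and let $h_{D-1}$ be the hidden features of $\Theta_\infty$. Then the last block is globally optimal for these features. That is, for every square-integrable $\Xi$ on any probability space,*

$$\hat R(f(\cdot;\Theta_\infty))+\lambda\|\Theta_\infty^D\|^2\le\hat R\big(\mathbb E_\omega\phi_D(\cdot,h_{D-1}(\cdot);\Xi)\big)+\lambda\|\Xi\|^2.\tag{4}$$

*(iii) Let $D=1$. There are $\delta,C>0$ and $\alpha>1$ such that every run with $\mathsf W_2(\mathrm{law}\,\Theta_0,\mu_0)\le\delta$ satisfies*

$$J(\Theta_\infty)=J^*,\qquad J(\Theta_t)-J^*\le Ct^{-\alpha}\quad(t\ge1).$$

*Under random initialization, this holds almost surely for every sufficiently large finite width.*

*The same statements hold for the gradient flow $\dot\Theta=-\nabla J(\Theta)$, with the sum in (i) replaced by $\int\|\dot\Theta\|\,dt$.*

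The proof is in Appendix A.3. For $D=1$, the law of the gradient flow is the Wasserstein gradient flow of Chizat and Bach. In our setting, Theorem 2.2 removes both the convergence hypothesis and the Sard-type hypothesis from their Theorem 3.3. It also replaces their limit $m\to\infty$ by exact optimality at finite $m$.

#### 2.3.1 A Gradient Inequality for All Widths

**Lemma 2.3.** *Assume (A1) and (A2). Fix a training set and $\lambda>0$, and let $N=2+n\sum_{l=1}^Dd_l(1+d_{l-1})$.*

*(a) For every $\Theta$ there is $\tilde\Theta$ of width $N$ with*

$$\|\tilde\Theta\|=\|\Theta\|,\qquad J(\tilde\Theta)=J(\Theta),\qquad\|\nabla J(\tilde\Theta)\|=\|\nabla J(\Theta)\|.$$

*(b) For every $B$ there are a finite set $\mathcal C\subset\mathbb R$ and constants $c>0$ and $\tau\in(\frac12,1)$ such that, at every width,*

$$\|\nabla J(\Theta)\|\ge c\,\operatorname{dist}(J(\Theta),\mathcal C)^\tau\qquad\text{whenever }\|\Theta\|\le B.\tag{5}$$

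The proof is in Appendix A.2. The idea is that the squared gradient norm is one more 2-homogeneous average over the neurons, so Carathéodory's theorem can preserve it together with the predictions. Homogeneity cannot be omitted: the polynomial functional $\mathbb E_\omega(\Theta^2-1)^2$ has every number in $[0,1]$ as a critical value.

#### 2.3.2 A Rate for Two-Layer Networks

Since gradient descent finds an exact minimizer, it inherits the statistical behavior of convex neural networks (Bach, 2017).

**Corollary 2.4.** *Assume (A1)–(A3), with $D=1$ and $W$ compact. Suppose that $\mathcal E(f(\cdot;\Theta^\circ))=0$ for some $\Theta^\circ$, possibly of infinite width. Take $\lambda_n=\sqrt{\log n/n}$. With probability tending to one over the sample, every limit $\Theta_\infty$ in Theorem 2.2(iii) satisfies*

$$\mathcal E(f(\cdot;\Theta_\infty))\le(1+\|\Theta^\circ\|^2)\sqrt{\log n/n}.$$

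The proof is in Appendix A.5. The exponent of $n$ does not depend on the input dimension.

### 2.4 Summary

Lemma 2.3 is used in two ways. First, it shows that the training path has finite length. A neuron that points in a descent direction late in training then keeps growing, which weight decay forbids, and so the limit is optimal. Second, it shows that there are only finitely many critical values in a ball, over all widths together. A finite two-layer network that comes close enough to $J^*$ therefore has no other value at which to stop.

## 3 Two Families of Networks as Examples

Write $u=(y,h)$. Both families below satisfy (A1) and (A4), as verified in Appendix A.6.

### 3.1 Rounded ReLU and Other Activations

Let $\theta=(a,w)$ consist of a vector of output weights and a vector of input weights. Set

$$\phi(u;\theta)=a\,|\theta|\,\sigma\!\left(\frac{w\cdot(u,1)}{|\theta|}\right),\qquad\phi(u;0)=0.\tag{6}$$

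Here $\sigma$ is any subanalytic function that has a locally Lipschitz derivative and is not a polynomial on $(-1,1)$. Softplus, GELU, SiLU and tanh all qualify. For $\sigma(s)=\varepsilon\log(1+e^{s/\varepsilon})$, the neuron differs from the usual ReLU neuron $a\,(w\cdot(u,1))_+$ by at most $\varepsilon|\theta|^2$. Every $\varepsilon>0$ is allowed.

### 3.2 Squared ReLU

Let $\theta=(w_i,w_i')_i$, and let the $i$th output coordinate of the neuron be

$$(w_i\cdot(u,1))_+^2-(w_i'\cdot(u,1))_+^2.$$

This is a squared ReLU layer with fixed output signs. It needs no normalization.

## 4 Related Works

Pointwise minimization of the conditional risk is classical (see Steinwart, 2007). Xie et al. (2022) used it to unify several training schemes. Consistency of networks trained by gradient descent was proved by Ji, Li and Telgarsky (2021) for shallow ReLU networks with the logistic loss, and by Drews and Kohler (2024) for least squares with a particular deep architecture. Those analyses keep the hidden weights near their initial values. Theorem 2.1 concerns different neurons, covers general losses and depths, and does not confine the weights to a neighborhood of their initialization.

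The closest work is Chizat and Bach (2018). The idea that homogeneity makes neurons grow near a non-optimal point is theirs. Our proof of Theorem 2.2(ii) adapts it, with finite length in place of their Sard-type condition. Wojtowytsch (2020) weakened their hypothesis to convergence of the velocity potential. Nguyen and Pham (2020) and Petit et al. (2026) treat other architectures, again assuming convergence. These conditional results also cover population risks without weight decay, which Theorem 2.2 does not.

The unconditional results we know of add structure or change the algorithm. Chizat (2022) assumes a unique, sparse, nondegenerate minimizer, and uses a metric in which positions move slowly relative to masses. Chen, Vanden-Eijnden and Bruna (2022) assume linearly independent inputs in the two-layer case. Mei, Montanari and Nguyen (2018) add noise, and Wei et al. (2019) resample neurons. Isobe (2023) proves convergence of a continuous-depth model to a critical point by a Łojasiewicz–Simon inequality, under analyticity, coercivity and regularity assumptions.

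Two negative results show that some structure is needed. Park and Pego (2023) study an $L^2$ gradient flow that converges when the solution takes finitely many values, but can fail to converge otherwise, even for a cubic nonlinearity. Boursier and Flammarion (2024) show that unregularized networks with the exact ReLU can converge to spurious stationary points despite large width.

Carathéodory's theorem has been used to bound the width of an optimal network (Rosset et al., 2007; Bach, 2017). The passage from a gradient inequality to finite length is due to Łojasiewicz; see Absil, Mahony and Andrews (2005) for discrete time. To our knowledge, it is new to preserve the gradient norm under this reduction and so obtain (5).

## 5 Conclusion

For smooth homogeneous networks, convergence to the conditional risk minimizer follows from the training algorithm itself. The key fact is that mean-field gradient descent with weight decay converges on every finite training set. Our proofs give no explicit bounds on the required width or number of steps. They also leave open the exact ReLU, stochastic gradients, and training without weight decay.

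## Appendix A. Proofs

### A.1 Basic Estimates

No constant below depends on $\Omega$.

Let $\phi$ be one of the $\phi_l$, let $u,u'$ lie in a fixed ball, and put $\rho=|\theta|+|\theta'|$. The maps $\phi$ and $\partial_u\phi$ are 2-homogeneous in $\theta$, and $\partial_\theta\phi$ is 1-homogeneous. Rescaling $\theta,\theta'$ into the unit ball and using (A1) gives

$$\begin{aligned}|\phi(u;\theta)-\phi(u';\theta')|+|\partial_u\phi(u;\theta)-\partial_u\phi(u';\theta')|&\le C\rho\,\big(\rho|u-u'|+|\theta-\theta'|\big),\\ |\partial_\theta\phi(u;\theta)-\partial_\theta\phi(u';\theta')|&\le C\big(\rho|u-u'|+|\theta-\theta'|\big).\end{aligned}\tag{7}$$

All three maps vanish at $\theta=0$. By Cauchy–Schwarz, $\mathbb E_\omega\phi(u;\Theta)$ and $\mathbb E_\omega\partial_u\phi(u;\Theta)$ are bounded and Lipschitz on bounded sets of $(u,\Theta)$. The first is Fréchet differentiable, because (7) bounds the Taylor remainder of $\phi$ by $C(\rho|u-u'|+|\theta-\theta'|)^2$.

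By induction on $l$, each $h_l$ is bounded and Lipschitz on bounded sets of $(y,\Theta)$. In particular, there is a finite nondecreasing function $\Gamma\ge1$ such that

$$\|\Theta\|\le B\ \Longrightarrow\ f(\cdot;\Theta)\text{ is bounded by }\Gamma(B)\text{ and }\Gamma(B)\text{-Lipschitz on }Y.\tag{8}$$

Put $u_{lj}=(y_j,h_{l-1}(y_j))$, and define the backpropagated vectors

$$b_{Dj}=\tfrac1n\nabla_zL(h_D(y_j),g_j),\qquad b_{l-1,j}=\big(A_l+\mathbb E_\omega\partial_h\phi_l(u_{lj};\Theta^l)\big)^{\!\top}b_{lj}.$$

The chain rule gives $\nabla J(\Theta)(\omega)=\nabla V_\Theta(\Theta(\omega))$, where

$$V_\Theta(\theta)=\sum_lV^l_\Theta(\theta^l),\qquad V_\Theta^l(\theta^l)=\sum_jb_{lj}\cdot\phi_l(u_{lj};\theta^l)+\lambda|\theta^l|^2.\tag{9}$$

The function $V_\Theta$ is 2-homogeneous, and $\nabla V_\Theta(0)=0$.

Fix $\lambda$ and a compact family $\mathcal K$ of training sets of size $n$. Let $J_0$ be an upper bound for $J$ over $S\in\mathcal K$ and $\|\Theta\|\le B_0$, and put $B=\sqrt{J_0/\lambda}$. By (A2), $\nabla_zL$ is a uniform limit of difference quotients, so it is jointly continuous. Hence the $u_{lj}$ and $b_{lj}$ are continuous in $S$. They are also bounded and Lipschitz in $\Theta$ on $\|\Theta\|\le2B$, uniformly over $\mathcal K$.

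It follows from (7) that $J$ and $\nabla J$ are jointly continuous in $(S,\Theta)$. It also follows that there is $\beta$ such that, for $S\in\mathcal K$, $\|\Theta\|,\|\Theta'\|\le2B$ and all $\theta,\theta'$,

$$\begin{aligned}|\nabla V_\Theta(\theta)-\nabla V_\Theta(\theta')|&\le\beta|\theta-\theta'|,\\ |V_\Theta(\theta)-V_{\Theta'}(\theta)|&\le\beta\|\Theta-\Theta'\|\,|\theta|^2,\\ \|\nabla J(\Theta)-\nabla J(\Theta')\|&\le\beta\|\Theta-\Theta'\|.\end{aligned}\tag{10}$$

Set $\eta_0=1/(2\beta)$, and let $\eta\le\eta_0$ and $\|\Theta_0\|\le B_0$. If $J(\Theta_t)\le J_0$, then $\|\Theta_t\|\le B$ and $\|\Theta_{t+1}\|\le(1+\eta\beta)B\le2B$. Thus (10) holds along the step. By induction, for all $t$,

$$J(\Theta_{t+1})\le J(\Theta_t)-\tfrac\eta2\|\nabla J(\Theta_t)\|^2,\qquad\|\Theta_t\|\le B.\tag{11}$$

Finally, $f$, $J$ and $V_\Theta$ depend only on the law of $\Theta$, so the law of $\Theta_0$ determines that of $\Theta_t$. Realizing two such runs on an optimal coupling of their initial laws and using (10) gives

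$$\mathsf W_2(\mathrm{law}\,\Theta_t,\mathrm{law}\,\Theta'_t)\le2^t\,\mathsf W_2(\mathrm{law}\,\Theta_0,\mathrm{law}\,\Theta_0').\tag{12}$$

By coupling again, $J$ and $\hat R(f(\cdot;\Theta))$ are $\mathsf W_2$-Lipschitz on $\|\Theta\|\le B$, uniformly over $\mathcal K$.

### A.2 Proof of Lemma 2.3

(a) We may assume $\Theta\ne0$. Freeze the points $u_{lj}$ and the function $V_\Theta$, and define $\Psi:\mathbb R^p\to\mathbb R^N$ by

$$\Psi(\theta)=\Big(\big(\phi_l(u_{lj};\theta^l)\big)_{l,j},\ \big(\partial_h\phi_l(u_{lj};\theta^l)\big)_{l,j},\ |\nabla V_\Theta(\theta)|^2,\ |\theta|^2\Big).$$

This map is continuous and 2-homogeneous. So $\mathbb E_\omega\Psi(\Theta)/\|\Theta\|^2$ is the mean of $\Psi(\Theta/|\Theta|)$ under the probability measure with density $|\Theta|^2/\|\Theta\|^2$. It therefore lies in the convex hull of the compact set $\Psi(\mathbb S^{p-1})$.

That set lies in the hyperplane where the last coordinate equals $1$. By Carathéodory's theorem there are unit vectors $v_1,\dots,v_N$ and convex weights $\pi_1,\dots,\pi_N$ with

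$$\mathbb E_\omega\Psi(\Theta)=\|\Theta\|^2\sum_i\pi_i\Psi(v_i)=\frac1N\sum_i\Psi(\tilde\theta_i),\qquad\tilde\theta_i=\sqrt{N\pi_i}\,\|\Theta\|\,v_i.$$

Let $\tilde\Theta=(\tilde\theta_1,\dots,\tilde\theta_N)$. The first group of coordinates shows, by induction on $l$, that $\tilde\Theta$ and $\Theta$ have the same $h_l(y_j)$. The second group then shows, by downward induction, that they have the same $b_{lj}$. Hence they have the same training loss, and $V_{\tilde\Theta}=V_\Theta$. The last two coordinates now give equality of the gradient norms and of the norms.

(b) We use the Łojasiewicz inequality in the following form (Kurdyka, 1998; Bolte, Daniilidis and Lewis, 2007, Theorem 3.1). *If $F$ is a $C^1$ subanalytic function on a Euclidean space, then every point $a$ has a neighborhood on which $|\nabla F|\ge c_a|F-F(a)|^{\tau_a}$, for some $c_a>0$ and $\tau_a\in(0,1)$.*

At width $N$, the objective $J$ is such a function on $\mathbb R^{Np}$, and $\|\nabla J\|$ is $\sqrt N$ times its Euclidean gradient norm. Shrink each neighborhood so that $|J-J(a)|\le1$ on it. The exponent may then be increased.

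Cover the compact ball $\|\tilde\Theta\|\le B$ by finitely many of these neighborhoods, and let $\mathcal C$ consist of the values of $J$ at their centers. Taking the smallest constant and a large enough $\tau<1$ proves (5) at width $N$. Part (a) transfers it to every $\Theta$. ∎

### A.3 Proof of Theorem 2.2

We use $B$, $\beta$ and $\eta_0$ from Appendix A.1, for any compact family $\mathcal K$ containing the training set.

**Part (i).** By (11), $J(\Theta_t)$ decreases to a limit $J_\infty$, and $\|\nabla J(\Theta_t)\|\to0$. By (5), $J_\infty\in\mathcal C$. Since $\mathcal C$ is finite, $e_t=J(\Theta_t)-J_\infty$ equals $\operatorname{dist}(J(\Theta_t),\mathcal C)$ for large $t$.

If some $e_t$ is zero, (11) shows that the run is constant from then on. Otherwise, concavity together with (11) and (5) gives, for large $t$,

$$e_t^{1-\tau}-e_{t+1}^{1-\tau}\ge(1-\tau)e_t^{-\tau}\,\frac\eta2\|\nabla J(\Theta_t)\|^2\ge\frac{c(1-\tau)}2\|\Theta_{t+1}-\Theta_t\|.$$

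Summing proves finite length. So $\Theta_t$ converges in $L^2(\Omega)$, and $\nabla J(\Theta_\infty)=0$ by continuity.

**Part (ii).** For $t\le\infty$ write $V_t=V_{\Theta_t}$, and define

$$Q_t(\theta)=V_t(\theta)/|\theta|^2\quad(\theta\ne0),\qquad P_t(\theta)=\theta-\eta\nabla V_t(\theta).$$

Thus $\Theta_{t+1}=P_t\circ\Theta_t$.

*Step 1: one gradient step.* We claim that

$$Q_t(\theta)=q<0\quad\Longrightarrow\quad|P_t(\theta)|\ge(1+2\eta|q|)|\theta|\ \text{ and }\ Q_t(P_t(\theta))\le q.\tag{13}$$

By homogeneity, assume $|\theta|=1$. Euler's identity gives $\nabla V_t(\theta)=2q\theta+G$ with $G\perp\theta$, and (10) gives $2|q|\le\beta$. Hence

$$P_t(\theta)=(1+2\eta|q|)(\theta-sG),\qquad s=\frac{\eta}{1+2\eta|q|}\le\frac1\beta.$$

This proves the first inequality. The second follows from

$$V_t(\theta-sG)\le q-s|G|^2+\tfrac\beta2s^2|G|^2\le q-\tfrac\beta2s^2|G|^2\le q(1+s^2|G|^2)=q|\theta-sG|^2.$$

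*Step 2: every direction stays occupied.* Since $\eta\nabla V_t$ is a contraction, $P_t$ is a homeomorphism of $\mathbb R^p$. It is also positively 1-homogeneous. So the preimage under $P_t$ of a nonempty open cone is a nonempty open cone. By (A3) and induction, at each finite time $t$, the law of $\Theta_t$ gives positive mass to every such cone.

*Step 3: $V_\infty\ge0$.* Suppose that $Q_\infty(v)=-4\gamma<0$ for some $v$. By (i), choose $t_0$ with

$$\beta\sum_{t\ge t_0}\|\Theta_{t+1}-\Theta_t\|\le\gamma.$$

By (10), the open cone $O=\{\theta\ne0:Q_{t_0}(\theta)<-2\gamma\}$ contains $v$. By Step 2, the event $\{\Theta_{t_0}\in O\}$ has positive probability. For $\omega$ in this event, (13) and (10) give, by induction on $t\ge t_0$,

$$Q_t(\Theta_t(\omega))\le-2\gamma+\beta\sum_{t_0\le i<t}\|\Theta_{i+1}-\Theta_i\|\le-\gamma.$$

Then (13) yields $|\Theta_t(\omega)|\ge(1+2\eta\gamma)^{t-t_0}|\Theta_{t_0}(\omega)|$. So $\|\Theta_t\|\to\infty$, contradicting (11).

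*Step 4: optimality.* Setting the other blocks to zero in (9) gives $V^D_\infty\ge0$. Since $\nabla J(\Theta_\infty)=0$, Euler's identity gives $V_\infty^D(\Theta_\infty^D)=0$ almost surely. By convexity of $L$, the right side of (4) minus the left side is at least

$$\mathbb E_\omega V_\infty^D(\Xi)-\mathbb E_\omega V_\infty^D(\Theta_\infty^D)\ge0.$$

**Part (iii).** For $D=1$, part (ii) says that the run started from $\mu_0$ has limiting value $J^*$. In particular $J^*\in\mathcal C$. Choose $\Delta>0$ so that no other point of $\mathcal C$ is within $2\Delta$ of $J^*$. Choose a time $T$ at which that run has objective below $J^*+\Delta/2$.

By (12), there is $\delta\in(0,1]$ such that every run with $\mathsf W_2(\mathrm{law}\,\Theta_0,\mu_0)\le\delta$ has $J(\Theta_T)<J^*+\Delta$. Here $\delta\le1$ ensures $\|\Theta_0\|\le B_0$.

For such a run and $t\ge T$, the number $e_t=J(\Theta_t)-J^*$ lies in $[0,\Delta)$, so it equals $\operatorname{dist}(J(\Theta_t),\mathcal C)$. By (5) and (11),

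$$e_{t+1}\le e_t-\tfrac12\eta c^2e_t^{2\tau}.$$

As long as $e_{t+1}>0$, convexity of $e\mapsto e^{1-2\tau}$ gives

$$e_{t+1}^{1-2\tau}\ge e_t^{1-2\tau}+\tfrac12(2\tau-1)\eta c^2.$$

Together with $e_t\le J_0$ for $t\le T$, this gives $e_t\le Ct^{-\alpha}$ with $\alpha=1/(2\tau-1)>1$. By (i), the run converges to a global minimizer. The claim about random initialization follows because empirical measures converge to $\mu_0$ in $\mathsf W_2$ almost surely.

**Gradient flow.** The gradient is Lipschitz on balls, and $\frac d{dt}J=-\|\nabla J\|^2$ keeps the solution in $\|\Theta\|\le B$. So the flow exists for all time, and (12) holds with $e^{\beta t}$ in place of $2^t$. As before, $J_\infty\in\mathcal C$. The inequalities in (i) and (iii) become

$$-\tfrac d{dt}e_t^{1-\tau}\ge c(1-\tau)\|\dot\Theta_t\|,\qquad\dot e_t\le-c^2e_t^{2\tau}.$$

Each neuron solves $\dot\theta=-\nabla V_t(\theta)$, whose flow maps are positively homogeneous homeomorphisms. Let $G$ be the tangential gradient of $V_t$ at $\theta_t/|\theta_t|$. Along a nonzero solution, $Q_t(\theta_t)$ is locally Lipschitz in $t$, and almost everywhere

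$$\tfrac d{dt}\log|\theta_t|=-2Q_t(\theta_t),\qquad\tfrac d{dt}Q_t(\theta_t)\le-|G|^2+\beta\|\dot\Theta_t\|.$$

These replace (13) in Step 3. Step 4 is unchanged. ∎

### A.4 Proof of Theorem 2.1

*Step 1: a uniform law of large numbers.* For an integer $K\ge1$, let $\mathcal F_K$ be the set of $K$-Lipschitz maps $Y\to\mathbb R^k$ bounded by $K$. By Arzelà–Ascoli, it contains a finite $K^{-2}$-net $\mathcal N_K$ for the uniform norm. Let $K_n$ be the largest $K\le n$ with

$$|\mathcal N_K|\exp\big(-n/(2K^{12})\big)\le n^{-2},$$

and let $K_n=1$ if there is none. Then $K_n\to\infty$. We claim that

$$\sup_{f\in\mathcal F_{K_n}}|\hat R(f)-R(f)|\to0\quad\text{almost surely.}\tag{14}$$

Put $\Lambda=\kappa+\sqrt{2\kappa L(0,g)}$, so that $\mathbb E\Lambda^2<\infty$. A nonnegative function with $\kappa$-Lipschitz gradient satisfies $|\nabla L|^2\le2\kappa L$. So $L(\cdot,g)$ is $K\Lambda$-Lipschitz on the ball of radius $K$. For $f\in\mathcal F_K$, the variable $\ell_f=L(f(y),g)-L(0,g)$ therefore satisfies $|\ell_f|\le K^2\Lambda$.

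Replace $f$ by a nearest point of $\mathcal N_K$, and multiply $\ell_f$ by $\mathbf 1\{\Lambda\le K^3\}$. This changes $\ell_f$ by at most $(\Lambda+\Lambda^2)/K$, and leaves a variable bounded by $K^5$. By Hoeffding's inequality and Borel–Cantelli, almost surely for all large $n$, the supremum in (14) is at most

$$|\hat R(0)-R(0)|+\frac1{K_n}\Big(1+\mathbb E(\Lambda+\Lambda^2)+\frac1n\sum_j(\Lambda_j+\Lambda_j^2)\Big).$$

The strong law of large numbers now gives (14).

*Step 2: the training parameters.* Choose $\lambda_n\to0$ so slowly that $\Gamma(1/\lambda_n)\le K_n$ for large $n$. Let $\mathcal K_n$ be the compact family of training sets of size $n$ with all $|g_j|\le n$. Let $\eta_n$ be the step size $\eta_0$ of Appendix A.1 for $\mathcal K_n$ and $\lambda_n$.

By (A4), there is a sequence $\psi_1,\psi_2,\dots$, dense in $C(Y;\mathbb R^k)$, of finite sums of neurons that ignore $h$. By homogeneity, $\psi_i$ is the output of a last block with some weights $\Xi_i$, whatever the hidden features are. Define the continuous function

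$$U_n(S)=\min_{i\le n}\big(\hat R(\psi_i)+\lambda_n\|\Xi_i\|^2\big).$$

By Theorem 2.2(ii), for each $S\in\mathcal K_n$, the run started from $\mu_0$ satisfies

$$\hat R(f(\cdot;\Theta_t))<U_n(S)+1/n$$

for some $t$. For fixed $t$, both sides are continuous in $S$. By compactness, there is $T_n$ such that $t\le T_n$ can be chosen for every $S\in\mathcal K_n$.

By (12), there is $\delta_n\in(0,1]$ such that, whenever $S\in\mathcal K_n$ and $\mathsf W_2(\mathrm{law}\,\Theta_0,\mu_0)\le\delta_n$,

$$\min_{t\le T_n}\hat R(f(\cdot;\Theta_t))\le U_n(S)+2/n.\tag{15}$$

Choose $m_n$ so that, for each $m\ge m_n$, random initialization satisfies this $\mathsf W_2$ condition with probability at least $1-n^{-2}$. None of these choices involves the data distribution.

*Step 3: the risk of the trained model.* Since $\mathbb E|g|<\infty$, we have $\max_{j\le n}|g_j|/n\to0$ almost surely. With Borel–Cantelli, this shows that almost surely (15) holds and $\|\Theta_0\|\le B_0$ for all large $n$. For these $n$,

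$$J(\Theta_0)\le\hat R(0)+\Gamma(B_0)^2\,\frac1n\sum_j\Lambda_j+\lambda_nB_0^2,$$

which is almost surely bounded in $n$. By (11), for large $n$ every iterate satisfies $\|\Theta_t\|^2\le J(\Theta_0)/\lambda_n\le\lambda_n^{-2}$. So $\hat f_n\in\mathcal F_{K_n}$ by (8). Combining (14), (15) and the strong law for each $\psi_i$ gives

$$\limsup_nR(\hat f_n)\le\inf_iR(\psi_i)\quad\text{almost surely.}$$

*Step 4: the conditional risk.* For almost every $y$, the function $r_y$ is finite and convex, hence continuous. Let $z_1=0,z_2,\dots$ be dense in $\mathbb R^k$, and let $\zeta_i(y)$ be the first minimizer of $r_y$ among $z_1,\dots,z_i$. Each $\zeta_i$ is bounded and measurable. By dominated convergence, $R(\zeta_i)\to\mathbb E_y\inf_zr_y(z)$.

The bound

$$|L(z,g)-L(z',g)|\le(\Lambda+\kappa|z|+\kappa|z'|)\,|z-z'|$$

shows that $R$ is continuous on the $L^2$ space of the input law. The $\psi_i$ are dense in that space. Hence $\inf_iR(\psi_i)=\mathbb E_y\inf_zr_y(z)$, and $\mathcal E(\hat f_n)\to0$ almost surely.

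Finally, suppose that $z^*(y)$ is the unique minimizer, and fix $\varepsilon>0$. By continuity and convexity,

$$\chi(y)=\inf_{|z-z^*(y)|\ge\varepsilon}r_y(z)-r_y(z^*(y))>0.$$

For every $a>0$, Markov's inequality gives

$$\mathbb P_y(|\hat f_n-z^*|\ge\varepsilon)\le\mathbb P_y(\chi\le a)+\mathcal E(\hat f_n)/a.$$

Let $n\to\infty$, and then $a\to0$. ∎

### A.5 Proof of Corollary 2.4

The argument combines a Rademacher bound as in Bach (2017) with a standard convexity argument (van de Geer, 2008). Put $s=1+\|\Theta^\circ\|^2$ and

$$Z=\sup_{\|\Theta\|^2\le s}\big|(\hat R-R)(f(\cdot;\Theta))-(\hat R-R)(0)\big|.$$

Maurer's (2016) contraction inequality states that, for $M$-Lipschitz functions $F_j:\mathbb R^k\to\mathbb R$,

$$\mathbb E\sup_f\sum_j\epsilon_jF_j(f(y_j))\le\sqrt2\,M\,\mathbb E\sup_f\sum_j\xi_j\cdot f(y_j),$$

where the $\epsilon_j$ and the coordinates of the $\xi_j$ are independent random signs. By (8) and compactness of $W$, the losses are uniformly Lipschitz on the relevant ball. Symmetrization, this inequality and homogeneity give

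$$\mathbb EZ\le\frac Cn\,\mathbb E\sup_{|v|\le1}\sum_j\xi_j\cdot\phi_1(y_j;v).$$

The last process vanishes at $v=0$. By (7), it has sub-Gaussian increments of scale $C\sqrt n\,|v-v'|$. Dudley's entropy bound on the unit ball of $\mathbb R^p$ gives $\mathbb EZ=O(n^{-1/2})$. So $2Z<\lambda_n$ with probability tending to one.

On this event, every $\Theta$ with $\|\Theta\|^2\le s$ and $J(\Theta)\le J(\Theta^\circ)$ satisfies

$$\mathcal E(f(\cdot;\Theta))+\lambda_n\|\Theta\|^2\le\lambda_n\|\Theta^\circ\|^2+2Z<\lambda_ns.\tag{16}$$

For $D=1$, the objective $J$ is convex in the law of $\Theta$, and $J(\Theta_\infty)=J^*\le J(\Theta^\circ)$. If $\|\Theta_\infty\|^2>s$, some mixture of the laws of $\Theta_\infty$ and $\Theta^\circ$ would have squared norm exactly $s$ and objective at most $J(\Theta^\circ)$. This contradicts (16). So (16) applies to $\Theta_\infty$. ∎

### A.6 Verification of the Examples

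The squared ReLU neuron is semialgebraic and clearly satisfies (A1).

The neuron (6) is continuous and 2-homogeneous. It is subanalytic because, on bounded sets, the argument of $\sigma$ is a bounded semialgebraic function. On $\{\theta\ne0\}$, the derivatives $\partial_\theta\phi$ and $\partial_u\phi$ are locally Lipschitz, and homogeneous in $\theta$ of degrees $1$ and $2$. They therefore extend by zero to locally Lipschitz maps. Since $\phi=O(|\theta|^2)$, these extensions are the derivatives at $\theta=0$. This proves (A1).

For (A4), set the weights on $h$ to zero. In (6), rescaling $\theta$ and rotating $a$ produces every vector multiple of $\sigma(v\cdot y+b)$ with $|(v,b)|<1$. The same holds for the squared ReLU neuron, with $\sigma(s)=s_+^2$. It remains to show that these scalar functions span a dense subspace of $C(Y)$. We follow Leshno et al. (1993).

Let a finite signed measure $\nu$ on $Y$ annihilate all of them. Let $\sigma_\varepsilon$ be the mollification of $\sigma$ by a kernel supported in $[-\varepsilon,\varepsilon]$. Then $\nu$ annihilates $\sigma_\varepsilon(v\cdot y+b)$ for $|(v,b)|<1-\varepsilon$. Differentiating in $v$ at $0$ gives

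$$\sigma_\varepsilon^{(i)}(b)\int M(y)\,d\nu(y)=0$$

for every monomial $M$ of degree $i$ and every $|b|<1-\varepsilon$. For each $i$, some $\sigma_\varepsilon^{(i)}(b)$ is nonzero, since otherwise $\sigma$ would be a polynomial on $(-1,1)$. So all moments of $\nu$ vanish, and $\nu=0$. Density follows from the Hahn–Banach theorem. ∎

## References

- P.-A. Absil, R. Mahony, B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- E. Bierstone, P. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- J. Bolte, A. Daniilidis, A. Lewis (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17.
- E. Boursier, N. Flammarion (2024). Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
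- Z. Chen, E. Vanden-Eijnden, J. Bruna (2022). On feature learning in neural networks with global convergence guarantees. *ICLR*.
- L. Chizat (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* 194. arXiv:1907.10300.
- L. Chizat, F. Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*. arXiv:1805.09545.
- S. Drews, M. Kohler (2024). On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2208.14283.
- N. Isobe (2023). A convergence result of a continuous model of deep learning via a Łojasiewicz–Simon inequality. arXiv:2311.15365.
- Z. Ji, J. D. Li, M. Telgarsky (2021). Early-stopped neural networks are consistent. arXiv:2106.05932.
- K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
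- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- S. Mei, A. Montanari, P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- P.-M. Nguyen, H. T. Pham (2020). A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
- S. Park, R. L. Pego (2023). Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.
- R. Petit, C. Poon, G. Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- S. Rosset, G. Swirszcz, N. Srebro, J. Zhu (2007). $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*.
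- I. Steinwart (2007). How to compare different loss functions and their risks. *Constr. Approx.* 26.
- S. van de Geer (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.
- C. Wei, J. D. Lee, Q. Liu, T. Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
- S. Wojtowytsch (2020). On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
- Y. Xie, D. Wu, B. Dong, Q. Li (2022). Trained model in supervised deep learning is a conditional risk minimizer. arXiv:2202.03674.
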